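# A Sharp Bit Threshold for Mean Estimation from Split Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits heavy-tailed mean estimation needs when no agent sees a whole sample. Each sample is a sum $X=U_1+\dots+U_m$, and the holder of each share sends one of $q$ symbols. The shares are arbitrary. Only their sum satisfies a moment bound $\mathbb E|X-\mu|^k\le\sigma^k$. Put $r=\sigma/\epsilon$, where $\epsilon$ is the target error. The unsplit one-bit rate survives, with constants independent of $m$, exactly when $q\gtrsim\min\{m,\sqrt{m\log r}\}$. We also determine the logarithm of the minimax sample complexity up to a factor $1+o(1)$, for every $k>1$ and uniformly in $m$ and $q$. For finite variance and $m\gg\log r$, the threshold is sharp at $q^2=\frac43m\log r$. For finite variance and one bit per share, the complexity is $\min\{(\pi/2)^{2m}r^4,\,m^mr^2\}^{1+o(1)}$.

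The upper bounds use nonadaptive modulo queries. The lower bounds allow interaction and arbitrary quantizers. Both are governed by the chance that $m$ rounding errors add up to half a period and imitate an outlier.

## 1 Introduction

Consider a quantity that is the sum of $m$ readings, each held by an agent who can send only a few bits. How much harder is its mean to estimate than if one agent had seen the sum? The loss in a network is a signed sum of meter readings, a transit time is a difference of time stamps, and a secret-shared value is a sum of masks. In each case the sum can be well behaved while the summands are not.

The case $m=1$ is settled. Lau and Scarlett (2026b) found the adaptive one-bit rate under a finite central moment, and Lau and Scarlett (2026a) asked whether it requires interaction. Dewasurendra (2026) attains it with a fixed dictionary of modulo maps, whose increments are constant near the mean. Only outliers then contribute variance at large periods.

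Modulo maps have a further property that this protocol does not use: remainders add. A center can combine rounded remainders of the shares, however large the shares are. The rounding errors also add, however, and they can destroy local constancy. An alphabet of size $\sqrt m$ controls the typical error. An alphabet of size $m$ controls the worst error. We show where the requirement lies between these two sizes, and what is lost below it.

Our contributions are:

1. The alphabet size needed to retain the unsplit rate, up to constants for every $m$, and with its exact constant when $m\gg\log r$.
2. One formula for the minimax exponent at every $(k,m,q)$, attained without interaction.
3. A converse showing that modulo quantizers, with one optional erasure symbol, have the best exponent among all quantizers.

**Relation to prior modulo methods.** Adding linear encodings to recover a sum goes back to Körner and Marton (1979). Krithivasan and Pradhan (2009) give a lattice version for Gaussian sources. Those schemes encode long blocks from a known source. Here each message depends on one share, and the law is unknown and heavy-tailed. From Dewasurendra (2026) we take decoder-side centering of periodic queries and the use of one moment to pay for all scales.

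## 2 Model and Main Results

Fix $k>1$ and $\lambda\ge\sigma>0$. The samples are independent copies of a vector $(U_1,\dots,U_m)$. Its law is unrestricted except that $X=\sum_jU_j$ satisfies
$$\mu=\mathbb EX\in[-\lambda,\lambda],\qquad \mathbb E|X-\mu|^k\le\sigma^k .$$
Every share of every sample has its own agent, who sends one of $q\ge2$ symbols. Public randomness is independent of the data. In an *interactive* protocol the agents speak in order, sample by sample, and hear all earlier symbols. In a *nonadaptive* protocol they hear none. Let $n_{\rm int}\le n_{\rm non}$ be the least numbers of samples that guarantee $\mathbb P\{|\widehat\mu-\mu|>\epsilon\}\le\delta$.

Write $r=\sigma/\epsilon$ and $T=r^{1/(k-1)}$. The unsplit one-bit rate is $\log(\lambda/\sigma)+\mathfrak r_k$, where
$$\mathfrak r_k=\log(1/\delta)\cdot\begin{cases}r^2,&k>2,\\ r^2\log r,&k=2,\\ r^{k/(k-1)},&1<k<2.\end{cases}$$

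**Theorem 1** (Alphabet threshold)**.** *There are $c_k,C_k>0$ such that the following holds for all $m\ge1$, $q\ge2$, $\epsilon\le c_k\sigma$ and $\delta\le1/8$. Put $t=\min\{m,\log r\}$.*

*(a) If $q\ge C_k\sqrt{mt}$, then $n_{\rm non}\le C_k\{\log(\lambda/\sigma)+\mathfrak r_k\}$.*

*(b) If $q\le c_k\sqrt{mt}$, then $n_{\rm int}\ge c_ke^{c_kt}\,\mathfrak r_k$.*

The threshold is therefore $\frac12\log_2m+\frac12\log_2\min\{m,\log r\}+O_k(1)$ bits per agent.

To describe every alphabet size, let $s(\ell)=\sin(\pi\ell)/(\pi\ell)$, and let
$$I(u)=\sup_{\theta>0}\Big\{\theta u-\log\frac{\sinh\theta}{\theta}\Big\},\qquad \rho(Q)=e^{-mI(Q/m)} .$$
Here $I$ is the rate function of $\mathrm{Unif}[-1,1]$, and $\rho(Q)=0$ for $Q\ge m$. Set
$$A(q)=s(1/q)^{-2m},\qquad A(Q)=\Big(\frac Q{q-1}\Big)^ms(1/Q)^{-2m}\quad(Q>q),$$
and, minimizing over integers $Q$,
$$V(p)=\min_{Q\ge q}A(Q)\{p+\rho(Q)\},\qquad N=r^2\max_{1\le P\le T}P^2\,V(P^{-k}). \tag{1}$$

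**Theorem 2** (Minimax exponent)**.** *Fix $k>1$, $\lambda/\sigma$ and $\delta\le1/8$. As $r\to\infty$, both $n_{\rm int}$ and $n_{\rm non}$ equal $N^{1+o(1)}$, uniformly over $m\ge1$ and $q\ge2$.*

**Corollary 3.** *In the setting of Theorem 2, let $e_k=\max\{2,\frac k{k-1}\}$.*

*(a) If $m/\log r\to\infty$ and $q^2/(m\log r)\to\alpha\in(0,\infty)$, both complexities are*
$$r^{\max\{e_k,\ \frac{2k}{k-1}-\frac{3\alpha}2\}+o(1)} .$$
*They are $O(\mathfrak r_k)$ when $\alpha$ exceeds the transition point $\alpha_k=\frac{2\min\{k,2\}}{3(k-1)}$.*

*(b) If $q=2$, both complexities are, uniformly in $m$,*
$$\min\Big\{(\pi/2)^{2m}\,r^{2k/(k-1)},\ \ m^{m\min\{1,2/k\}}\,r^{e_k}\Big\}^{1+o(1)} .$$

## 3 Related Work and the Missing Step

**Finite-moment one-bit estimation.** Miao (2026) and Lau and Scarlett (2026c) also attain the unsplit rate nonadaptively. The latter paper determines the cost of limiting the number of intervals in a query and surveys other concurrent solutions. In these protocols an agent evaluates the query on $X$ itself.

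**Multiparty sums.** Rounded residues appear in protocols for testing a sum (Viola, 2015). Hosseini et al. (2019) convert many-player protocols for modular sums into linear sketches. A correlation decaying as $(2/\pi)^m$ is known for one-bit messages about a sum of phases (Trojek et al., 2005), and this is the source of the constant in Corollary 3(b). Our lower bound on convolutions is a continuous relative of Pollard's theorem (Pollard, 1974).

**Why a variance bound is not enough.** With $q\asymp\sqrt m$, the center learns $X$ modulo a period up to a small relative error. Yet a noticeable part of the mean can be carried by outliers of probability $T^{-k}$. Rare rounding failures hide them. For $m\gg\log r$ the resulting exponent is $2k/(k-1)$, the same as under local differential privacy (Duchi et al., 2018). The missing step is a large-deviation bound valid for every quantizer, together with an estimator that attains it.

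Table 1: Finite variance, with $\delta$ and $\lambda/\sigma$ fixed.

| Shares | Alphabet | Sample complexity | Source |
|---|---|---|---|
| $m=1$ | $q=2$ | $\Theta(r^2\log r)$ | prior work |
| $m$ fixed | $q=2$ | $O_m(r^2\log r)$ | Lemma 9 |
| any $m$ | $q=2$ | $\min\{(\pi/2)^{2m}r^4,m^mr^2\}^{1+o(1)}$ | Corollary 3 |
| $m\gg\log r$ | $q^2\sim\alpha m\log r$, $\alpha<4/3$ | $r^{4-3\alpha/2+o(1)}$ | Corollary 3 |
| $m\gg\log r$ | $q^2\sim\alpha m\log r$, $\alpha>4/3$ | $O(r^2\log r)$ | Corollary 3 |

## 4 A Modulo Dictionary for Shares

**Adding remainders.** A query has a frequency $\omega$ and an integer resolution $Q\ge q$. With independent public dithers $D_j\sim\mathrm{Unif}[0,1)$, agent $j$ computes
$$i_j=\big\lfloor Q\cdot((\omega U_j+D_j)\bmod1)\big\rfloor$$
and sends $\min\{i_j,q-1\}$. If $Q>q$, the symbol $q-1$ is an erasure, and the center discards any sample that contains one. From a retained sample it forms
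$$Z=\sum_j\Big(\frac{i_j+1/2}Q-D_j\Big)\equiv\omega X+S\pmod1 . \tag{2}$$
The dithered remainders are independent and uniform given the shares and $\omega$. Hence $S$ is a sum of $m$ independent $\mathrm{Unif}[-\frac1{2Q},\frac1{2Q}]$ variables, and $S$, the indices and $(X,\omega)$ are mutually independent. This is subtractive dithering (Schuchman, 1964).

**Testing at the antipode.** A separate block localizes $\mu$ near a point $c$. At period $P$, the decoder applies an odd test function concentrated half a period away from $c$. Its mean response is $\varphi((X-c)/P)$. For a suitably normalized $\varphi$,
$$\int_0^\infty\varphi(y/P)\,dP=y. \tag{3}$$
This Calderón-type reproducing identity replaces the dyadic telescope. It is unaffected by the smoothing that $S$ causes, apart from normalization.

**Reading the formula.** Take $\sigma=1$. The test responds to a real outlier with probability $O(P^{-k})$, and to rounding error with probability about $\rho(Q)$. Erasures and attenuation cost the factor $A(Q)$. Thus (1) selects the best resolution at each period and pays for the hardest period.

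## 5 Why No Quantizer Does Better

Mask the shares with wide uniform noise of sum zero. By almost periodicity, each round of a protocol is then close to a mixture of protocols on circles (Lemma 8). On a circle, a transcript $a$ corresponds to a product of $m$ sets. Its likelihood is $\pi_af_a(x)$, where $\pi_a$ is the product of their measures and $f_a$ is the convolution of their uniform densities. Define $Q_a=\pi_a^{-1/m}$. Rearrangement and exponential tilting give (Lemma 7)
$$f_a(x)\ge\rho(Q_a)/28\qquad\text{for every }x.$$
So a transcript can give strong evidence of an outlier only if $Q_a$ is large. There are at most $q^m$ transcripts, and those with $Q_a\ge Q$ have total weight at most $(q/Q)^m$. The erasure protocol makes essentially this same tradeoff.

## 6 Discussion

Splitting a sample can change the minimax exponent, and interaction does not recover the loss. Theorem 2 leaves factors $N^{o(1)}$ undetermined, so interaction may still help at that level. We have also not determined the dependence on a growing range $\lambda/\sigma$.

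## References

Baernstein, A. (1989). Convolution and rearrangement on the circle. *Complex Variables*, 12:33–37.

Dewasurendra, P. (2026). Interaction is unnecessary for order-optimal one-bit mean estimation. Manuscript.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113:182–201.

Hosseini, K., Lovett, S., and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. In *Computational Complexity Conference*.

Körner, J. and Marton, K. (1979). How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25:219–221.

Krithivasan, D. and Pradhan, S. S. (2009). Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Transactions on Information Theory*, 55:5628–5651.

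Lau, I. and Scarlett, J. (2026a). Open problem: Is interaction necessary for order-optimal 1-bit mean estimation? arXiv:2607.02896.

Lau, I. and Scarlett, J. (2026b). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

Lau, I. and Scarlett, J. (2026c). Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff. arXiv:2609.08564.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

Miao, Y. (2026). Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358.

Pollard, J. M. (1974). A generalisation of the theorem of Cauchy and Davenport. *Journal of the London Mathematical Society*, 8:460–462.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12:162–165.

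Trojek, P., Schmid, C., Bourennane, M., Brukner, Č., Żukowski, M., and Weinfurter, H. (2005). Experimental quantum communication complexity. *Physical Review A*, 72:050305.

Viola, E. (2015). The communication complexity of addition. *Combinatorica*, 35:703–747.

---

The appendices contain the full proofs. We rescale so that $\sigma=1$ and take $r$ large in terms of $k$. Constants may depend on $k$ and on a slack parameter $\gamma\in(0,1/2]$, but never on $m$, $q$ or $Q$. A constant multiplying $\gamma$ or $\sqrt\gamma$ in an exponent does not depend on $\gamma$. Put $\rho_\gamma(Q)=\rho((1-\gamma)Q)$, and let $V_\gamma\ge V$ be defined by (1) with $\rho_\gamma$ in place of $\rho$.

We use the following elementary facts. We have $I(u)\ge3u^2/2$, and $I(u)\sim3u^2/2$ at zero. On $[0,1/2]$, $I(u)\le Cu^2$ and $I'(u)\le Cu$. For $Q\ge2$, $s(1/Q)^{-2m}\le e^{Cm/Q^2}$.

## A Protocol

**Lemma 4** (Localization)**.** *With $CA(q)\log(\lambda/\delta)$ nonadaptive samples, the center finds $c$ such that $|c-\mu|\le30$ with probability at least $1-\delta/2$.*

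*Proof.* Use $Q=q$ and independent frequencies $\omega\sim\mathcal N(0,(20\pi)^{-2})$. By (2),
$$\mathbb E\cos(2\pi(Z-\omega c))=A(q)^{-1/2}\,\mathbb Ee^{-(X-c)^2/200}.$$
The last expectation is at least $1-\mathbb E|X-c|/10\ge0.8$ if $|c-\mu|\le1$. It is at most $\mathbb P\{|X-\mu|\ge10\}+e^{-2}<0.3$ if $|c-\mu|>30$. Maximize the empirical average over the integers in $[-\lambda-1,\lambda+1]$, and apply Hoeffding's inequality with a union bound. $\square$

Condition on a successful $c$, and put $Y=X-c$, so that $\mathbb E|Y|^k\le31^k$. From now on the decoder replaces $Z$ by $Z-\omega c$. No query depends on $c$. Let $K=\lceil k\rceil$.

**Lemma 5** (Probe)**.** *For every integer $Q\ge q$ there is an odd function $\varphi$ with*
$$|\varphi(u)|\le C\min\{1,|u|^{2K+1}\},\qquad\int_0^\infty\varphi(u)u^{-2}\,du=1,$$
*such that for every $P>0$, one nonadaptive sample yields a statistic $G$ with*
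$$\mathbb E[G\mid Y]=\varphi(Y/P),\qquad \mathbb EG^2\le CA(Q)\big(\rho_\gamma(Q)+\mathbb P\{|Y|\ge\gamma P/4\}\big).$$

*Proof.* If $Q>q$, output zero on erasure and divide by the retention probability otherwise. This keeps the mean and multiplies the second moment by $(Q/(q-1))^m$. It remains to treat retained samples.

Fix a smooth, odd, 1-periodic $\psi_0\not\equiv0$ that is nonnegative on $[0,1/2]$ and vanishes for $|u|\le1/2-\gamma/4$. Then
$$\int_0^\infty\frac{\psi_0(u)}{u^2}du=\sum_{n\ge0}\int_0^{1/2}\psi_0(u)\{(n+u)^{-2}-(n+1-u)^{-2}\}\,du>0 .$$
Normalize this integral to one. Let $\tau\in(0,1)$ be a small constant.

*Case 1: $m\le\tau Q^2$.* Chernoff's bound gives $\mathbb P\{|S|\ge(1-\gamma)/2\}\le2\rho_\gamma(Q)$. Hence the odd function $\varphi_0(u)=\mathbb E\psi_0(u+S)$ has derivatives $O(\rho_\gamma(Q))$ at zero up to order $2K$. Solving a Vandermonde system gives $d_j=O(\rho_\gamma(Q))$ such that
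$$\varphi_1(u)=\varphi_0(u)-\sum_{j=1}^Kd_j\sin(2\pi ju)$$
has all these derivatives equal to zero. Taylor's theorem gives $|\varphi_1(u)|\le C\min\{1,|u|^{2K+1}\}$.

As $m/Q^2\to0$, both $\mathbb ES^2$ and $\rho_\gamma(Q)$ tend to zero, so $\varphi_1\to\psi_0$ pointwise. For small $\tau$, dominated convergence therefore gives $\kappa:=\int_0^\infty\varphi_1(u)u^{-2}du\ge1/2$. Also $\mathbb E\cos(2\pi jS)\ge1/2$ for $j\le K$. Query at $\omega=1/P$ and put
$$G=\frac1\kappa\Big(\psi_0(Z)-\sum_{j=1}^K\frac{d_j\sin(2\pi jZ)}{\mathbb E\cos(2\pi jS)}\Big).$$
The response is $\varphi=\varphi_1/\kappa$. The sum is $O(\rho_\gamma(Q))$. The first term vanishes unless $|Y|\ge\gamma P/4$ or $|S|\ge(1-\gamma)/2$. This proves the second-moment bound.

*Case 2: $m>\tau Q^2$ and $Q\le m/2$.* Here $\rho_\gamma(Q)\ge e^{-C/\tau}$. Expand $\psi_0(u)=\sum_{j\ge1}b_j\sin(2\pi ju)$. Draw $j$ with probability $|b_j|/\|b\|_1$, query at $\omega=j/P$, and put
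$$G=\|b\|_1\operatorname{sgn}(b_j)\,s(1/Q)^{-m}\sin(2\pi Z).$$
The response is $\psi_0$, and $G^2\le Cs(1/Q)^{-2m}$.

*Case 3: $m>\tau Q^2$ and $Q>m/2$.* Now $m<4/\tau$ and $Q<2/\tau$. Apply Case 1 at resolution $\lceil8/\tau\rceil$, where $A$ is bounded and $\rho_\gamma=0$. $\square$

The substitution $u=|y|/P$ gives (3). The bound on $\varphi$ also gives
$$\int_{T'}^\infty|\varphi(y/P)|\,dP\le C|y|^k(T')^{1-k}. \tag{4}$$

## B Geometry and Algebra

Put $\tilde s(\ell)=\max\{s(\ell),1/10\}$, with $s(0)=1$.

**Lemma 6** (Equal cells)**.** *If $\ell_1,\dots,\ell_q\ge0$ sum to one, then $\sum_i\ell_i\tilde s(\ell_i)^2\le s(1/q)^2$. In particular, $A(Q)\ge A(q)$ for all $Q\ge q$.*

*Proof.* If some $\ell_i>0.9$, the sum is at most $0.11^2+0.1<4/\pi^2\le s(1/q)^2$. Otherwise $\tilde s=s$ at every $\ell_i$. The function
$$\ell s(\ell)^2=\frac1\pi\int_0^1\sin(2\pi\ell x)\,dx$$
is concave on $[0,1/2]$. On $[1/2,1]$ it lies below its tangent $4(1-\ell)/\pi^2$ at $1/2$, because $\sin^2(\pi\ell)\le4\ell(1-\ell)$. Apply Jensen's inequality to the resulting concave majorant. For the last claim, take $q-1$ of the lengths equal to $1/Q$. $\square$

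**Lemma 7** (Convolution floor)**.** *Let $m\ge2$, and let $B_1,\dots,B_m\subseteq\mathbb R/\mathbb Z$ have measures $\ell_j>0$. Let $f$ be the convolution of the densities $\mathbf 1_{B_j}/\ell_j$. Put $Q=(\prod_j\ell_j)^{-1/m}$ and $v=\sum_j\ell_j^2\ge m/Q^2$. Then everywhere*
$$\rho(Q)/28\le f\le1+4Q/\sqrt m .$$
*If $v\ge48$, then also $f\ge1/2$ and $\max f-\min f\le C\prod_j\tilde s(\ell_j)$.*

*Proof.* We use two published facts.

- For nonnegative functions on the circle, $\int(f_1*f_2)f_3\le\int(f_1^\#*f_2^\#)f_3^\#$, where $\#$ denotes symmetric decreasing rearrangement (Baernstein, 1989).
- A log-concave density on $\mathbb R$ with standard deviation $d$ is at most $1/d$ everywhere, and at least $1/(8d)$ at its mean (Lovász and Vempala, 2007, Lemma 5.5).

*Reduction to arcs.* Let $F_j$ be the convolution of the first $j$ densities. Let $g_j$ be the same convolution for centered arcs of the same measures. We claim that $\int_EF_j\le\int_{E^\#}g_j$ for every measurable $E$. This is clear for $j=1$.

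The claim for $j$ gives $\int F_j^\#u\le\int g_ju$ for every nonnegative symmetric decreasing $u$, by integrating over level sets. The function $u=\mathbf 1_{E^\#}*\mathbf 1_{B_{j+1}^\#}/\ell_{j+1}$ is of this kind. The rearrangement inequality then gives the claim for $j+1$.

Apply the claim for $j=m-1$ to $E=x-B_m$ and to its complement. The result is
$$g_m(1/2)\le f(x)\le g_m(0).$$

*Bounds for arcs.* We have $g_m(x)=\sum_{n\in\mathbb Z}w(x+n)$, where $w$ is the log-concave density of a sum of independent $\mathrm{Unif}[-\ell_j/2,\ell_j/2]$ variables. Each superlevel set of $w$ is an interval. Its length differs by at most one from the number of points of $x+\mathbb Z$ in it. Hence
$$|f-1|\le\max w\le\sqrt{12/v}. \tag{5}$$
This proves the upper bound, and $f\ge1/2$ when $v\ge48$.

For the remaining lower bound we may assume $v<48$ and $Q<m$. Then $\sum_j\ell_j\ge m/Q>1$, so some exponential tilt $e^{\theta x-\Lambda(\theta)}w(x)$ with $\theta>0$ has mean $1/2$. The tilt is log-concave and has variance at most $v/4<12$. Therefore
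$$g_m(1/2)\ge w(1/2)\ge e^{\Lambda(\theta)-\theta/2}/28 .$$
The power series of $\sinh y/y$ has nonnegative coefficients, so its logarithm is convex in $\log y$. Thus
$$\Lambda(\theta)=\sum_j\log\frac{\sinh(\theta\ell_j/2)}{\theta\ell_j/2}\ge m\log\frac{\sinh(\theta/(2Q))}{\theta/(2Q)},$$
which gives $\theta/2-\Lambda(\theta)\le mI(Q/m)$.

*Oscillation.* If $v\ge48$, choose two disjoint index sets, each with $\sum\ell_j^2\in[1,2)$. By (5), each of the two partial convolutions is at most $5$, and so has squared $L^2$ norm at most $5$. (For a single index it is constant.)

Every Fourier coefficient of $\mathbf 1_{B_j}/\ell_j$ at a nonzero frequency has modulus at most $s(\ell_j)$, since the integral of a cosine is largest on a superlevel set. By Cauchy–Schwarz and Parseval, $|f-1|$ is at most $5$ times the product of $s(\ell_j)$ over the unchosen indices. Since $\tilde s(\ell)\ge e^{-C\ell^2}$, the chosen indices can be restored at constant cost. $\square$

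A *rule* is a deterministic protocol for one sample. Each of its at most $q^m$ transcripts corresponds to a product set. A *circle rule* of circumference $W$ applies a rule to shares that are uniform on $[0,W)^m$ subject to their sum being $x$ modulo $W$. Its transcript probabilities are $\pi_af_a(x)$. Here $\pi_a=Q_a^{-m}$ is the normalized volume of the product set, $\sum_a\pi_a=1$, and $f_a$ is the function of Lemma 7 rescaled to period $W$. Transcripts with $\pi_a=0$ have probability zero and are omitted.

The next proof uses Bogolyubov's classical observation that triple convolutions are almost periodic.

**Lemma 8** (From the line to circles)**.** *Let $m\ge3$, $q\ge2$ and $R,\eta>0$. There is a random $\Xi\in\mathbb R^m$ with coordinate sum zero and the following property. For every rule there is a mixture of circle rules whose transcript law, at every $|x|\le R$, is within total variation $\eta$ of the rule's law on the shares $\Xi+(0,\dots,0,x)$.*

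*Proof.* Let $\Xi_1,\dots,\Xi_{m-1}$ be independent and uniform on $[0,L)$. Write $\mathcal K(a\mid x)$ for the rule's transcript law. If $a$ corresponds to $\prod_jB_j$, then for $|x|\le L$,
$$\mathcal K(a\mid x)=L^{1-m}(b_1*\dots*b_m)(x),$$
where $b_j=\mathbf 1_{B_j\cap[0,L)}$ for $j<m$ and $b_m=\mathbf 1_{B_m\cap[-mL,L]}$. Expand on a circle of length $4mL$, where no wrapping occurs:
$$\mathcal K(a\mid x)=(4m)^{m-1}\sum_{n\in\mathbb Z}e^{2\pi inx/(4mL)}\prod_j\widehat b_j(n),\qquad\sum_n|\widehat b_j(n)|^2\le1 .$$

Fix $\beta>0$. Over all transcripts, at most $q^m\beta^{-2}$ frequencies have $|\widehat b_1(n)|\ge\beta$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le j_0\le J(m,q,\beta)$ such that, for $W=j_0R$, each corresponding $nW/(4mL)$ is within $\beta$ of an integer. The other terms of the series have absolute sum at most $\beta$, by Cauchy–Schwarz on $\widehat b_2$ and $\widehat b_3$. So if $L\ge(m+1)JR$, then for $|x|\le R$ and integers $|z|\le m$,
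$$|\mathcal K(a\mid x+zW)-\mathcal K(a\mid x)|\le(4m)^{m-1}(2\pi m+2)\beta . \tag{6}$$

Given $\Xi$, define a circle rule of circumference $W$ by running the original rule on $\Xi+u$, where $u$ is the vector of circle shares. For fixed $u$, the law of $\Xi+u$ is within total variation $mW/L$ of that of $\Xi+(0,\dots,0,\sum_ju_j)$. Moreover $\sum_ju_j=x+zW$ for an integer $|z|\le m$. Apply (6), choosing first $\beta$ small and then $L$ large. Neither choice depends on the rule. $\square$

## C Bias, Variance, and Information

A statistic with bias at most $\epsilon/2$ and variance $v$ gives error at most $\epsilon$, with probability at least $1-\delta/2$, from $O((1+vr^2)\log(1/\delta))$ copies by median of means. Below, $T'=CT$ with $C$ large enough that the bias is at most $\epsilon/2$.

**Lemma 9** (One resolution)**.** *For every integer $Q\ge q$,*
$$n_{\rm non}\le CA(Q)\big\{\log\lambda+\mathfrak r_k+\rho_\gamma(Q)\,r^2T^2\log(1/\delta)\big\}.$$

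*Proof.* On $(0,T']$ put $w(P)=\min\{1,P^{1-k}\}+\rho_\gamma(Q)T'$. Draw $P$ with density $w/\|w\|_1$, and output $G\|w\|_1/w(P)$. By (3) and (4), this estimates $\mathbb EY$ with bias at most $\epsilon/2$. Its second moment is at most
$$CA(Q)\|w\|_1\Big(2+\int_1^\infty P^{k-1}\,\mathbb P\{|Y|\ge\gamma P/4\}\,dP\Big)\le CA(Q)\|w\|_1 .$$
Finally, $r^2\log(1/\delta)\int_0^{T'}\min\{1,P^{1-k}\}\,dP\le C\mathfrak r_k$. Add the cost of Lemma 4, using $A(q)\le A(Q)$. $\square$

Different resolutions have different responses, so they cannot simply be assigned to different ranges of the integral (3). Commutativity of convolution removes the mismatch exactly.

**Lemma 10** (Several resolutions)**.** *For fixed $\lambda$ and $\delta$,*
$$n_{\rm non}\le Cr^{2+C\gamma}\max_{1\le P\le T}P^2V_\gamma(P^{-k}).$$

*Proof.* Let $J=\lceil1/\gamma\rceil$ and $T_i=(T')^{i/J}$. Put $E_1=(0,T_1]$ and $E_i=(T_{i-1},T_i]$ for $2\le i\le J$. Let $Q_i$ attain $V_\gamma(T_i^{-k})$, with probe $G_i$ and response $\varphi_i$.

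Write $\star$ for convolution on the multiplicative group $(0,\infty)$ with measure $du/u$. The functions $h_i(u)=\varphi_i(u)/u$ have integral one for this measure, and
$$\int_0^\infty|h_i(u)|u^{-a}\,\frac{du}u\le C\qquad(\gamma-1\le a\le k). \tag{7}$$
Both properties pass to their convolutions. Let $w_i$ be the convolution of $\mathbf 1_{E_i}$ with all $h_j$, $j\ne i$, and let $h=h_1\star\dots\star h_J$. Then
$$\sum_i\int_0^\infty w_i(P)\varphi_i(y/P)\,dP=y\sum_i(w_i\star h_i)(|y|)=y\,(\mathbf 1_{(0,T']}\star h)(|y|).$$
By (7) with $a=k-1$, the right side differs from $y$ by at most $C|y|^k(T')^{1-k}$. Taking $a=0,\ \gamma-1,\ k$ gives
$$|w_i(P)|\le C\min\{1,\ (T_i/P)^{1-\gamma},\ (P/T_{i-1})^k\},$$
with the last entry omitted for $i=1$. By (4), restricting each $w_i$ to $(0,T']$ adds an error of the same order. After this restriction,
$$\|w_i\|_1\le CT_iT^\gamma,\qquad\int|w_i(P)|\min\{1,P^{-k}\}\,dP\le CT_{i-1}^{1-k}.$$

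For each $i$, use one fresh sample. Draw $P$ with density $|w_i|/\|w_i\|_1$, and output $\|w_i\|_1\operatorname{sgn}(w_i(P))G_i$. The sum of the $J$ outputs has bias at most $\epsilon/2$. By Lemma 5 and Markov's inequality, output $i$ has second moment at most $Cr^{C\gamma}T_i^2V_\gamma(T_i^{-k})$. Periods between $T$ and $T'$ change the maximum by a constant factor at most. Localization is absorbed because $A(q)\le V_\gamma(1)$. $\square$

For the converse, suppose that two finitely supported laws $D_\pm$ in the class have means $\pm2\epsilon$. Suppose also that $m\ge3$, and that every circle rule gives them transcript laws with Kullback–Leibler divergence at most $d$. Then
$$n_{\rm int}\ge\frac{\log(1/(4\delta))}{d}\ge\frac{\log(1/\delta)}{3d}. \tag{8}$$
Indeed, split the samples using independent copies of $\Xi$, and fix the protocol's randomness. Replace the rule at each history by the mixture from Lemma 8. Each law of the full transcript changes by at most $n\eta$. By convexity and the chain rule, the new laws have divergence at most $nd$. The Bretagnolle–Huber inequality shows that the two error probabilities sum to at least $\frac12e^{-nd}-2n\eta$. Average over the randomness and let $\eta\to0$.

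Write $o_a=\max f_a-\min f_a$. With $0/0=0$ and the supremum over circle rules, define
$$\mathcal I(p)=\sup\sum_a\frac{\pi_a\,o_a^2}{\min f_a+p\,o_a}.$$
Let $p_0=(8/r)^{k/(k-1)}$, which is of order $T^{-k}$, and let $Q_0=\max\{q,\sqrt{m/48}\}$.

**Lemma 11** (Testing for outliers)**.** *For $p_0\le p\le1/2$ and $m\ge3$,*
$$n_{\rm int}\ge c\,r^2p^{-2/k}\max\{p,\ 1/\mathcal I(p)\}\log(1/\delta), \tag{9}$$
$$\mathcal I(p)\le\frac C{A(q)}+C\sup_{\text{real }Q\ge Q_0}\Big(\frac qQ\Big)^m\frac{Q^2/m}{p+\rho(Q)} . \tag{10}$$
*The bound (9) with only the entry $p$ holds for every $m\ge1$.*

*Proof.* Put $P=p^{-1/k}/2$ and $\zeta=2\epsilon/(pP)\le1/2$. Let $D_\pm$ place masses $1-p$, $p(1\pm\zeta)/2$ and $p(1\mp\zeta)/2$ at $0$, $P$ and $-P$. The means are $\pm2\epsilon$. The central $k$-th moments are at most $2^kpP^k=1$. The divergence of $D_+$ from $D_-$ is at most $8p\zeta^2$, so data processing and the Bretagnolle–Huber inequality give the entry $p$.

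For a circle rule, let $\Delta_a=|f_a(P)-f_a(-P)|\le o_a$. The two probabilities of $a$ differ by $\pi_ap\zeta\Delta_a$. Each is at least $\pi_a(\min f_a+p\Delta_a)/4$. The $\chi^2$ divergence is therefore at most $4p^2\zeta^2\mathcal I(p)=64\epsilon^2p^{2/k}\mathcal I(p)$, and (8) gives (9).

For (10), apply Lemma 7 to each transcript. Those with $v\ge48$ contribute at most $C\sum_a\prod_j\ell_j\tilde s(\ell_j)^2$. Given the earlier symbols, the $q$ cells of agent $j$ partition the circle. Summing out the symbols from last to first, Lemma 6 bounds this contribution by $C/A(q)$.

A transcript with $v<48$ has $Q_a>\sqrt{m/48}$. It contributes at most
$$C\pi_a\frac{Q_a^2/m}{p+\rho(Q_a)},$$
and the fraction increases with $Q_a$. Such transcripts with $Q_a\le q$ exist only if $Q_0=q$, and their total is then bounded by the term $Q=q$. The others number at most $q^m$ and have $\pi_a=Q_a^{-m}$ with $Q_a\ge Q_0$. $\square$

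## D Proofs of the Main Results

*Proof of Theorem 1.* For (a), use Lemma 9 with $Q=q$ and $\gamma=1/2$. Since $q^2\ge m$, $A(q)$ is bounded. If $t=m$, then $\rho(q/2)=0$. Otherwise $\rho(q/2)\le e^{-3q^2/(8m)}\le T^{-k-2}$ for large $C_k$.

For (b), let $Q_1=b\sqrt{mt}$ with $b=b_k\le1/2$ small, and assume $q\le Q_1/3$. This forces $m\ge3$. Call a transcript *coarse* if $Q_a\le Q_1$, and *fine* otherwise. Write $F_a=\max f_a$. Lemma 7 gives
$$\frac{F_a^2}{\min f_a}\le Cte^{Cb^2t}\le Ce^{t/(2k)}\quad(a\text{ coarse}),\qquad\sum_{a\text{ fine}}\pi_aF_a\le3^{-m}\cdot3\sqrt t\le Ce^{-t}. \tag{11}$$
Hence $\mathcal I(p)\le C(e^{t/(2k)}+e^{-t}/p)$. Note that $p_0\le1/r\le e^{-t}$. Now (9) proves the claim, with $p=e^{-t}$ when $k>2$ and with $p=p_0$ when $k<2$.

For $k=2$ we must also recover the logarithm of Lau and Scarlett (2026b). Let $i$ range over the $L\asymp\log r$ integers with $\sqrt r\le2^i\le r/16$. Put $p_i=4^{-i}/(4L)$ and $\zeta_i=8\epsilon2^i\le1/2$. Let $D_\pm$ place masses $p_i(1\pm\zeta_i)/2$ at $2^i$ and $p_i(1\mp\zeta_i)/2$ at $-2^i$, with the rest at zero. The means are $\pm2\epsilon$, and the second moments are $1/4$.

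Fix a transcript $a$, and let $y_i=f_a(2^i)+f_a(-2^i)\le2F_a$ and $y=\sum_i2^{-i}y_i$. The two probabilities of $a$ differ by at most $2\pi_a\epsilon y/L$. Each is at least
$$\pi_a\max\Big\{\min f_a,\ \frac1{16L}\sum_i4^{-i}y_i\Big\}.$$
Summing geometric series gives $y\le4F_a/\sqrt r$ and $y^2\le8F_a\sum_i4^{-i}y_i$. Use the first bound for coarse transcripts and the second for fine ones. By (11) and $r\ge e^t$, the $\chi^2$ divergence is at most $C\epsilon^2e^{-t/2}/L$. Now apply (8). $\square$

To compare the two sides of Theorem 2, define
$$V_-(p)=\min\Big\{A(q),\ \min_{\text{real }Q\ge Q_0}(Q/q)^m\{p+\rho(Q)\}\Big\},\qquad H=V_-(p)/p^2\ge1/p .$$

**Lemma 12** (Removing the slack)**.** *For small $\gamma$ and all $0<p\le1$,*
$$V_-(p)\le CV(p),\qquad V_\gamma(p)\le CH^{C\sqrt\gamma}\,V_-(p).$$

*Proof.* For the first bound, take an integer $Q\ge q$. If $Q\ge Q_0$, use $A(Q)\ge(Q/q)^m$. Otherwise $Q^2<m/48$, so $\rho(Q)\ge c$, while $A(Q)\ge A(q)$.

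The second bound is immediate if $V_-(p)=A(q)$. If $m$ is bounded in terms of $\gamma$, resolution $\max\{q,2m\}$ gives $V_\gamma(p)\le Cp\le CV_-(p)$. So assume that $m$ is large and that a real $Q\ge Q_0$ attains $V_-(p)$. Then $(Q/q)^m\le H$.

Suppose first that $\sqrt\gamma\,m\le\log H$. Take $Q'=\lceil Q/(1-\gamma)\rceil\le(1+3\gamma)Q$, so that $\rho_\gamma(Q')\le\rho(Q)$. We have $q/(q-1)\le1+2\gamma$ if $q\ge1/\gamma$. Otherwise $Q/q$ is large, and $q/(q-1)\le(Q/q)^\gamma$. Since $Q^2\ge m/48$, the factor $s(1/Q')^{-2m}$ is bounded. Therefore
$$A(Q')\le Ce^{5\gamma m}(Q/q)^{(1+\gamma)m}\le CH^{6\sqrt\gamma}(Q/q)^m,$$
which proves the claim in this case.

Suppose instead that $\sqrt\gamma\,m>\log H$. Then $Q\le e^{\sqrt\gamma}q$. Hence $A(q)\le C$ and $(1-\gamma)q\ge(1-2\sqrt\gamma)Q$. If $Q\ge m/2$, then $\rho_\gamma(q)\le e^{-mI(1/4)}\le1/H\le p$. If $Q<m/2$, the bounds on $I$ and $I'$ give
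$$\rho_\gamma(q)\le\rho(Q)^{1-C\sqrt\gamma}\le p^{-C\sqrt\gamma}\{p+\rho(Q)\}.$$
In both cases resolution $q$ proves the claim. $\square$

*Proof of Theorem 2.* Take any sequence of parameters with $r\to\infty$. It suffices to argue along subsequences.

If $m$ is bounded or $q\ge C_k\sqrt{mt}$, use resolution $\max\{q,2m\}$ or $q$, respectively. Then $V(p)\asymp p$ on $[T^{-k},1]$, so $N\asymp r^2+T^k$. Lemma 9 and the entry $p$ in (9) give $cN\le n_{\rm int}\le n_{\rm non}\le CN\log r$.

Otherwise $m\to\infty$ and $q^2/m\le C\log r$. For $T^{-k}\le p\le1$ we have $V_-(p)\le CN$, and $N\ge r^2$. Thus $\log H=O(\log N)$. Lemmas 10 and 12 give $n_{\rm non}\le CN^{1+C\sqrt\gamma}$.

For the lower bound, write $(q/Q)^mQ^2/m=(q/Q)^{m-2}q^2/m$ in (10). Since $(p+\rho(Q))/p^2\ge1$, this yields
$$\frac1{\mathcal I(p)}\ge\frac{c\,p^2H^{1-2/m}}{\log r}=V_-(p)N^{-o(1)}\ge V(p)N^{-C\sqrt\gamma-o(1)} .$$
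Multiplying $p$ by a constant changes $V(p)$ by at most that factor. So the range $[p_0,1/2]$ captures the maximum in (1) up to a constant, and (9) gives $n_{\rm int}\ge N^{1-C\sqrt\gamma-o(1)}$. Let $\gamma\to0$. $\square$

*Proof of Corollary 3.* In (a), $A(q)\to1$ and $\rho(q)=r^{-3\alpha/2+o(1)}$. For $p\ge T^{-k}$, a minimizing $Q$ in (1) satisfies $(Q/q)^m\le CT^k$, so $Q/q\to1$. Hence $V(p)=r^{o(1)}(p+r^{-3\alpha/2})$, which gives the exponent. If $\alpha>\alpha_k$, apply Lemma 9 with $Q=q$ and $(1-\gamma)^2\alpha>\alpha_k$.

In (b), bounded $m$ was treated above. For large $m$,
$$\min\{(\pi/2)^{2m},(m/4)^mp\}\le V_-(p)\le\min\{(\pi/2)^{2m},m^mp\}.$$
The upper bound takes $Q=m$. For the lower bound, $Q\ge m/2$ costs at least $(m/4)^mp$, while $Q_0\le Q<m/2$ costs at least $(c\sqrt m)^m$.

If $m\log m/\log r\to\infty$, the first entry is the minimum for all $p\ge T^{-k}$. The first entry is then also the minimum in the stated formula. If $m\log m=O(\log r)$, then $e^{O(m)}=r^{o(1)}$, and
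$$N=r^{2+o(1)}\max_{1\le P\le T}\min\{P^2,m^mP^{2-k}\}.$$
The maximum is at $P=T$ for $k\le2$, and at $P=\min\{T,m^{m/k}\}$ for $k>2$. This gives the stated formula. $\square$

## E Scope of the Lower Bound

The hard inputs are independent and identically distributed, and their masks do not depend on the protocol's randomness. The proof of Theorem 1(b) uses only that one sample produces at most $q^m$ product sets. It therefore also covers any conversation of $m\log_2q$ bits per sample on a shared blackboard, however the bits are divided among the agents. It does not cover an agent who holds shares of several samples and adds them before quantizing.
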